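\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiv}{div}

\title[Sharp long time rates for constrained Mean Field Games]{Sharp long time rates for state-constrained Mean Field Games with a Lipschitz selection of minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

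\begin{document}

\begin{abstract}
We consider first-order Mean Field Games with state constraints and a reversible Lagrangian. Following Cannarsa, Cheng, Mendico and Wang, we assume that the cost of standing still has minimum zero, attained at a point which is a Lipschitz function of the distribution of players. We do not assume monotonicity. If the normalized Lipschitz constant $\ell$ is at most one, the value functions satisfy $u^T/T=O(T^{-1/3})$. In each dimension $d\ge3$ we construct a game on a convex domain with equilibria that attain this rate. The exponent comes from the boundary: on a ball, or when the constraint is inactive at the minimizers, the optimal rate is $T^{-1/2}$ for $d\ge 2$. For every $\ell>1$ there are games in which no choice of equilibria makes $u^T/T$ converge to the ergodic constant ($d\ge2$), or converge at all ($d\ge4$). For monotone couplings the rate is $1/T$, whatever $\ell$ is.

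\noindent\textit{2020 Mathematics Subject Classification: 35Q89; 49N80; 35B40; 35F21.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe equilibria in a continuum of small players. When the motion is deterministic and confined to the closure of a bounded domain $\Omega\subset\R^d$, the value function $u^T$ and the distribution $m^T$ formally solve
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tu^T+H(x,Du^T)=F(x,m^T(t)) & \text{in } (0,T)\times\Ob,\\
\partial_tm^T-\ddiv\big(m^TD_pH(x,Du^T)\big)=0 & \text{in } (0,T)\times\Ob,\\
m^T(0)=m_0,\qquad u^T(T,\cdot)=u^f.
\end{cases}
\end{equation}
Mild solutions of this problem were constructed in \cite{CC}, and their relation to the equations is explained in \cite{CCC}.

The long time average of \eqref{eq:MFG} was studied by Cannarsa, Cheng, Mendico and Wang \cite{CCMW}, after the unconstrained results of \cite{Car,CCMW0}. They proved the estimate
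\begin{equation}\label{eq:old}
\sup_{t\in[0,T]}\Big\|\frac{u^T(t,\cdot)}{T}+\bar\lambda\Big(1-\frac tT\Big)\Big\|_{\infty,\Ob}\le CT^{-\frac1{d+2}},
\end{equation}
where $\bar\lambda$ is the ergodic constant. Their Lagrangian $L$ is reversible, and besides regularity they make three assumptions. The first is a strong form of monotonicity of $F$. The other two concern the cost of standing still,
\[
V(x,m)=L(x,0)+F(x,m).
\]
Assumption \textbf{(A2)} requires $V(\cdot,m)$ to attain its minimum over $\R^d$ in $\Ob$, so that the constraint is inactive at the minimizers. Assumption \textbf{(A3)} requires that $\min_{\Ob}V(\cdot,m)=0$, which gives $\bar\lambda=0$, and that some minimizer $\xi_*(m)$ be a Lipschitz function of $m$.

Less is known without monotonicity. The closest result is due to Bardi and Kouhkouh \cite{BK}. They obtain the rate $1/T$ on $\R^d$ when the minimum and the set of minimizers of the cost do not depend on $m$, in which case $\xi_*$ can be taken constant. For second order games, diffusion can compensate for a mild lack of monotonicity \cite{CP}. In the opposite direction, oscillating and periodic equilibria are constructed in \cite{Cir,CeCi}. For second order potential games the averaged minimal energy converges, but its limit may differ from the stationary value \cite{Mas,CM}.

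Our purpose is to find out how much of \eqref{eq:old} follows from \textbf{(A3)} alone, and what role the boundary plays. Let $\ell$ be the Lipschitz constant of $\xi_*$ for the distance $d_1$. (This is the definition for $L=\frac12|v|^2$; the general normalization is in Section~\ref{sec:ass}.) Our main result is that for $\ell\le1$ all mild solutions satisfy
\begin{equation}\label{eq:third}
\|u^T/T\|_\infty\le CT^{-1/3},
\end{equation}
and that the exponent cannot be improved. For each $d\ge3$ we exhibit a convex domain and data $F$, $u^f$, $m_0$, all independent of $T$, such that the reverse inequality holds for some mild solution whenever $T$ is large (Theorem~\ref{thm:boundary}).

This rate is an effect of the state constraint, and it depends on the shape of the domain. Indeed, if $\ell\le 1$ and either \textbf{(A2)} holds or $\Omega$ is a ball, then
\begin{equation}\label{eq:half}
\|u^T/T\|_\infty\le CT^{-1/2}.
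\end{equation}
This exponent is optimal too, on every domain of dimension $d\ge2$ (Theorem~\ref{thm:interior}). If $\ell<1$, or if $F$ is monotone, the rate is $1/T$. In particular, under the hypotheses of \cite{CCMW} the right-hand side of \eqref{eq:old} can be replaced by $C/T$, which is optimal because $u^T(T,\cdot)=u^f$.

For $\ell>1$ nothing of \eqref{eq:old} survives without monotonicity, even if \textbf{(A2)} holds and one is free to select the equilibrium. For $d\ge2$ we give a game with a unique stationary equilibrium, and an initial distribution, for which \emph{every} mild solution has $u^T(0,\cdot)\ge c(\ell-1)T$ when $T$ is large (Theorem~\ref{thm:wrong}). For $d\ge4$ we give data for which $u^T(0,x)/T$ has no limit, however the mild solutions are chosen (Theorem~\ref{thm:nolimit}).

All our examples have $L=\frac12|v|^2$. We do not know whether the rate \eqref{eq:third} is attained on some planar domain. We also recall that another exponent in \cite{CCMW}, the $3/2$ of the semiconcavity estimate, is known to be optimal for constrained problems \cite{ABC,MN}.

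Section~\ref{sec:prel} contains the notation and the assumptions. The upper bounds are proved in Section~\ref{sec:upper} and shown to be sharp in Section~\ref{sec:sharp}. Section~\ref{sec:fail} treats the case $\ell>1$. A calibration argument is postponed to the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^d$ is a bounded connected open set with $C^2$ boundary. Hence any two points of $\Ob$ can be joined within $\Ob$ in unit time, with speed bounded in terms of $\Omega$.
\item $B_r$ is the open ball of radius $r$ centered at $0$, and $\mathbf e_1,\dots,\mathbf e_d$ is the canonical basis. The plane spanned by $\mathbf e_1,\mathbf e_2$ is identified with $\mathbb C$, and $\DD$ is its closed unit disc.
\item $\Pi_Q$ is the projection onto a closed convex set $Q$. It is $1$-Lipschitz.
\item $\PP(\Ob)$ is the compact convex set of Borel probability measures on $\Ob$, with the distance $d_1(m,m')=\sup\{\int f\,d(m-m'):\Lip f\le1\}$.
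\item $b(m)=\int x\,dm(x)$ is the barycenter of $m$. It is $1$-Lipschitz for $d_1$.
\item The norms $\|u^f\|_\infty$ and $\|u^T\|_\infty$ are taken over $\Ob$ and $[0,T]\times\Ob$, respectively.
\end{itemize}

\subsection{Assumptions}\label{sec:ass}
Throughout, $L$ is a strict Tonelli Lagrangian in the sense of \cite{CCMW}, and $L(x,v)=L(x,-v)$. Our estimates only use that $L$ is of class $C^2$ and that, for some $0<a\le A$,
\[
\frac a2|v|^2\le L(x,v)-L(x,0)\le\frac A2|v|^2,\qquad (x,v)\in\Ob\times\R^d.
\]
The terminal cost $u^f$ is $C^1$ near $\Ob$. For $F:\R^d\times\PP(\Ob)\to\R$ we keep the labels of \cite{CCMW}. The following three conditions are always in force.
\begin{itemize}
\item[\textbf{(F1)}] $F(\cdot,m)$ is bounded in $C^2_b(\R^d)$, uniformly in $m$.
\item[\textbf{(F2)}] $F(x,\cdot)$ is Lipschitz for $d_1$, uniformly in $x\in\R^d$.
\item[\textbf{(A3)}] There is a Lipschitz map $\xi_*:\PP(\Ob)\to\Ob$ such that
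\[
V(\xi_*(m),m)=\min_{x\in\Ob}V(x,m)=0\qquad\text{for all }m\in\PP(\Ob).
\]
\end{itemize}
We say that \textbf{(A3)} holds \emph{with constant $\ell$} if $\sqrt{A/a}\,\Lip(\xi_*)\le\ell$. The next two conditions are assumed only where this is stated.
\begin{itemize}
\item[\textbf{(A2)}] For every $m$, the minimum of $V(\cdot,m)$ over $\R^d$ is attained in $\Ob$.
\item[\textbf{(M)}] $\int(F(x,m)-F(x,m'))\,d(m-m')(x)\ge0$ for all $m,m'\in\PP(\Ob)$.
\end{itemize}
Condition \textbf{(M)} is weaker than the monotonicity assumption \textbf{(F3)} of \cite{CCMW}.

\subsection{MFG with state constraints}
Let $\Gamma$ be the set of absolutely continuous curves $[0,T]\to\Ob$, with the uniform metric. For a probability measure $\eta$ on $\Gamma$, let $m_t$ be the law of $\gamma(t)$ under $\eta$, and put
\[
J_t[\gamma]=\int_t^T\big(L(\gamma,\dot\gamma)+F(\gamma,m_s)\big)\,ds+u^f(\gamma(T)).
\]

\begin{definition}[Equilibria and mild solutions, \cite{CC}]
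We call $\eta$ an equilibrium for its initial law $m_0$ if each $\gamma\in\spt\eta$ minimizes $J_0$ among the curves of $\Gamma$ that start at $\gamma(0)$. The associated mild solution is given by $m^T(t)=m_t$ and $u^T(t,x)=\inf\{J_t[\gamma]:\gamma\in\Gamma,\ \gamma(t)=x\}$.
\end{definition}

Equilibria exist for all $T$ and $m_0$ by \cite[Theorem 3.1]{CC}. They need not be unique. A \emph{stationary equilibrium} is a measure $\bar m\in\PP(\Ob)$ supported in $\{V(\cdot,\bar m)=0\}$. Under \textbf{(A2)} these are the projected Mather measures which solve the ergodic system in \cite{CCMW}, and the ergodic constant is $\bar\lambda=-\min V(\cdot,\bar m)=0$.

\section{Convergence of mild solutions}\label{sec:upper}

In this section $C$ denotes constants which depend only on $\Omega$, $L$, $a$, $A$, $\|u^f\|_\infty$ and the bounds in \textbf{(F1)} and \textbf{(F2)}. Given $T\ge1$ and an equilibrium $\eta$, we set
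\begin{gather*}
K=\frac a2\int_\Gamma\int_0^T|\dot\gamma|^2\,dt\,d\eta,\qquad
P=\int_0^T\!\!\int_{\Ob}V(x,m_t)\,dm_t\,dt,\\
U=\sup_{[0,T]\times\Ob}u^T+\|u^f\|_\infty .
\end{gather*}
The running cost is nonnegative on $\Ob$, so $u^T\ge-\|u^f\|_\infty$. It is therefore enough to estimate the finite number $U$. We need two lemmas.

\begin{lemma}[Comparison with a curve]\label{lem:comp}
The oscillation of $u^T(0,\cdot)$ on $\Ob$ is at most $C$, and for every $q\in\Gamma$
\begin{equation}\label{eq:comp}
K+P\le U\le C+\int_0^T\Big(\frac A2|\dot q|^2+V(q,m_t)\Big)dt .
\end{equation}
If \textbf{\upshape(A3)} holds with constant $\ell$ and $\theta\in[0,1]$, then $q_\theta(t)=\xi_*((1-\theta)m_t+\theta m_0)$ belongs to $\Gamma$ and
\begin{equation}\label{eq:speed}
\frac A2\int_0^T|\dot q_\theta|^2\,dt\le(1-\theta)^2\ell^2K .
\end{equation}
\end{lemma}

\begin{proof}
Integrating $J_0[\gamma]=u^T(0,\gamma(0))$ against $\eta$ gives $K+P\le U$. A player at $(t,x)$ can stay at rest if $t>T-1$. Otherwise the player can reach $q(t+1)$ in unit time and follow $q$ afterwards. Since the running cost is nonnegative,
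\[
u^T(t,x)\le C+\int_0^T\big(L(q,\dot q)+F(q,m_s)\big)\,ds .
\]
This proves \eqref{eq:comp}. Minimizing over the curves with $q(0)=x'$ gives $u^T(0,x)\le C+u^T(0,x')$.

Next, let $\mathsf v(t)=\int|\dot\gamma(t)|\,d\eta$. Then $d_1(m_s,m_t)\le\int_s^t\mathsf v$ for $s<t$, and $\frac a2\int_0^T\mathsf v^2\le K$ by Jensen's inequality. Hence $q_\theta$ is absolutely continuous with $|\dot q_\theta|\le(1-\theta)\Lip(\xi_*)\,\mathsf v$, and \eqref{eq:speed} follows.
\end{proof}

\begin{lemma}[Cost of a displaced minimizer]\label{lem:disp}
Let $\ell\le2$. Then
\[
V(\xi_*(m'),m)\le C\,d_1(m,m')^{k}\qquad\text{for all }m,m'\in\PP(\Ob),
\]
with $k=3/2$ in general and with $k=2$ under \textbf{\upshape(A2)}.
\end{lemma}

\begin{proof}
Put $x=\xi_*(m)$, $x'=\xi_*(m')$ and $g=F(\cdot,m)-F(\cdot,m')$. Landau's inequality $\sup|Dg|^2\le4\sup|g|\,\sup\|D^2g\|$ on $\R^d$, together with \textbf{(F1)} and \textbf{(F2)}, yields
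\begin{equation}\label{eq:landau}
\sup_{\R^d}|D_xF(\cdot,m)-D_xF(\cdot,m')|\le C\,d_1(m,m')^{1/2}.
\end{equation}
By \textbf{(A3)},
\[
V(x',m)\le V(x',m)+V(x,m')=g(x')-g(x)\le C\,d_1(m,m')^{3/2}.
\]
Under \textbf{(A2)} the point $x$ minimizes $V(\cdot,m)$ on $\R^d$. Thus $D_xV(x,m)=0$ and $V(x',m)\le C|x'-x|^2$.
\end{proof}

\begin{theorem}[Rates of convergence]\label{thm:upper}
Assume \textbf{\upshape(F1)}, \textbf{\upshape(F2)}, and \textbf{\upshape(A3)} with constant $\ell$. The following bounds hold for all $T\ge1$, all $m_0$ and all mild solutions.
\begin{itemize}
\item[(i)] If $\ell\le1$, then $\|u^T\|_\infty\le CT^{2/3}$.
\item[(ii)] If $\ell\le2$ and \textbf{\upshape(A2)} holds, then $\|u^T\|_\infty\le C\big(T^{1/2}+(\ell-1)_+T\big)$.
\item[(iii)] If $\ell\le1$ and $\Omega$ is a ball, then $\|u^T\|_\infty\le C'T^{1/2}$, where $C'$ depends on $\xi_*$ as well as on the quantities that determine $C$.
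\item[(iv)] If $\ell<1$, then $\|u^T\|_\infty\le C/(1-\ell)$. If \textbf{\upshape(M)} holds, then $\|u^T\|_\infty\le C(1+\ell^2)$ for any $\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) and (ii). We may suppose $\ell\in[1,2]$. We use the familiar device of turning a nonexpansive map into a contraction by mixing its argument with a given point. For $\eps\in(0,1]$ define $\theta$ by $(1-\theta)\ell=1-\eps$, so that $\theta\le\ell-1+\eps$. Lemma~\ref{lem:disp} gives $V(q_\theta(t),m_t)\le C\theta^k$. By \eqref{eq:comp} and \eqref{eq:speed}, we have $U\le C+(1-\eps)U+C\theta^kT$. Hence
\[
\eps U\le C+C(\ell-1+\eps)^kT .
\]
For (i) take $\ell=1$, $k=3/2$ and $\eps=T^{-2/3}$. For (ii) take $k=2$ and $\eps=\max\{\ell-1,T^{-1/2}\}$.

(iii) Let $\Omega=B_R$ and $x_*=\xi_*(\delta_0)$. Note that $\Lip(\xi_*)\le1$. Call $m$ \emph{active} if $D_xV(\xi_*(m),m)\ne0$. In that case $|\xi_*(m)|=R$, and this gradient is parallel to $\xi_*(m)$. By \eqref{eq:landau} the active measures form an open set. We claim that there is $z\in\R^d$ such that
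\begin{equation}\label{eq:cap}
\langle z,\xi_*(m)\rangle\ge R^2\qquad\text{for every active }m.
\end{equation}
If no measure is active, take $z=0$. If $m$ is active, then so is $m'=(1-\theta)m+\theta\delta_0$ for small $\theta>0$, and
\[
|\xi_*(m')-x_*|\le d_1(m',\delta_0)\le(1-\theta)R<|\xi_*(m')| .
\]
Therefore $x_*\neq0$. For any active $m$ we have $|\xi_*(m)-x_*|\le R=|\xi_*(m)|$, that is, $2\langle x_*,\xi_*(m)\rangle\ge|x_*|^2$. So \eqref{eq:cap} holds with $z=2R^2x_*/|x_*|^2$.

Now let $\xi(t)=\xi_*(m_t)$, $\theta=T^{-1/2}$ and $q=\Pi_{\Ob}((1-\theta)\xi+\theta z)$. Then
\[
|\dot q|\le(1-\theta)|\dot\xi|,\qquad |q-\xi|\le\theta(R+|z|).
\]
When $m_t$ is active, \eqref{eq:cap} gives $|(1-\theta)\xi+\theta z|\ge R$. Then $|q|=R$, and so $\langle\xi,\xi-q\rangle=\frac12|q-\xi|^2$. Whether or not $m_t$ is active, Taylor's formula thus yields $V(q,m_t)\le C|q-\xi|^2$. By \eqref{eq:comp}, and by \eqref{eq:speed} for $q_0=\xi$, we get $U\le C+(1-\theta)U+C(R+|z|)^2\theta^2T$. This proves (iii).

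(iv) With $q=q_0$, Lemma~\ref{lem:comp} gives $U\le C+\ell^2K$. Since $K\le U$, this settles the case $\ell<1$. Assume \textbf{(M)}. By the Schauder--Tychonoff theorem, $m\mapsto\delta_{\xi_*(m)}$ has a fixed point $\bar m=\delta_{\bar x}$. As $V(\cdot,\bar m)\ge0=V(\bar x,\bar m)$ on $\Ob$, condition \textbf{(M)} for the pair $m_t,\bar m$ gives
\[
V(\bar x,m_t)\le\int V(x,m_t)\,dm_t-\int V(x,\bar m)\,dm_t\le\int V(x,m_t)\,dm_t .
\]
Taking $q\equiv\bar x$ in \eqref{eq:comp}, we find $K+P\le C+P$. Hence $K\le C$ and $U\le C(1+\ell^2)$.
\end{proof}

\begin{remark}
The idea of following the curve $\xi_*(m_t)$ comes from the proof of the energy estimate in \cite[Section 5]{CCMW}. There the running cost along this curve is taken to be zero, which leaves out its kinetic energy. Part (iv) shows that the resulting bound on $u^T$ is nevertheless true for monotone couplings. The examples below show that it can fail otherwise.
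\end{remark}

\section{Optimality of the rates}\label{sec:sharp}

From now on $L=\frac12|v|^2$. Thus $V=F$, and \textbf{(A3)} holds with constant $\ell$ when $\xi_*$ is $\ell$-Lipschitz. The problem is invariant under translations. It is also invariant under the dilation $x\mapsto rx$ if all costs are multiplied by $r^2$, and $\ell$ is unchanged. When working on an arbitrary domain, we may therefore assume that it contains any prescribed compact set.

\subsection{A sufficient condition for equilibrium}
In both examples of this section all players follow one curve $y(t)$, while $\xi_*$ stays near $-y(t)$. Following $\xi_*$ may be slightly cheaper, but a barrier separates the two wells. The next result says that $y$ is optimal as long as the total saving is small. Its proof is in the Appendix.

\begin{proposition}[Optimality between two wells]\label{prop:ver}
There is $\eps_0=\eps_0(d)\in(0,\frac18]$ with the following property. Let $y\in C^2([0,T];\Ob)$ satisfy $|y|\ge\frac34$, and put $f(t,x)=F(x,\delta_{y(t)})$. Let $u^f\in C^2(\R^d)$, and let $\EE\ge0$ be continuous on $[0,T]$. Suppose that $\dot y(T)=-Du^f(y(T))$, that
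\begin{equation}\label{eq:small}
|\dot y|,\quad|\ddot y|,\quad f(t,y(t)),\quad|u^f|,\quad\|D^2u^f\|,\quad\int_0^T\EE\,dt
\end{equation}
are all bounded by $\eps_0$, and that for $(t,x)\in[0,T]\times\Ob$, with $y=y(t)$,
\begin{itemize}
\item[(a)] $f(t,x)-f(t,y)-\langle\ddot y,x-y\rangle\ge\frac18|x-y|^2$ if $|x-y|\le\frac14$;
\item[(b)] $f(t,x)-f(t,y)+\langle\ddot y,x+y\rangle\ge-\EE(t)$ if $|x+y|\le\frac14$;
\item[(c)] $f(t,x)\ge2^{-14}$ otherwise.
\end{itemize}
Then $\eta=\delta_y$ is an equilibrium for $m_0=\delta_{y(0)}$.
\end{proposition}

To build the wells, fix $W\in C^\infty(\R^d)$ with $W(x)=\frac12|x|^2$ for $|x|\le\frac12$, $W(x)\ge\frac18$ for $|x|\ge\frac12$, and $W(x)=1$ for $|x|\ge1$. If $|y|\ge\frac34$, $|p-y|\le\frac18$ and $|\xi+y|\le\frac18$, then
\begin{equation}\label{eq:wells}
W(x-p)W(x-\xi)\ 
\begin{cases}
=\frac12|x-p|^2 &\text{if } |x-y|\le\frac14,\\
=\frac12|x-\xi|^2 &\text{if } |x+y|\le\frac14,\\
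\ge2^{-14} &\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Minimizers in the interior}

\begin{theorem}[The rate $T^{-1/2}$ is attained]\label{thm:interior}
Let $d\ge2$ and let $\Omega$ be arbitrary. There exist $F$ satisfying \textbf{\upshape(F1)}, \textbf{\upshape(F2)}, \textbf{\upshape(A2)} and \textbf{\upshape(A3)} with constant $1$, a smooth $u^f$, a point $x_0\in\Omega$ and $c>0$ with the following property. For every large $T$, some mild solution with $m_0=\delta_{x_0}$ satisfies $u^T(0,x_0)\ge cT^{1/2}$.
\end{theorem}

\begin{proof}
\textbf{I. The data.} Assume $\overline B_1\subset\Omega$. Set $x_0=\mathbf e_1$ and
\begin{gather*}
p(m)=\frac{b(m)}{\max\{|b(m)|,\frac12\}},\qquad \xi_*(m)=-\Pi_{\overline B_1}b(m),\\
F(x,m)=W(x-p(m))\,W(x-\xi_*(m)).
\end{gather*}
The map $p$ is Lipschitz, $\xi_*$ is $1$-Lipschitz, and $F\ge0=F(\xi_*(m),m)$. So the four assumptions hold. Fix a nonnegative $g\in C_c^\infty(\R^d)$ which equals $1+x_1/|x|$ near $\{\frac34\le|x|\le1\}$. Let $u^f=\delta g$, with $\delta\in(0,\frac14)$ so small that $|u^f|,\|D^2u^f\|\le\eps_0$.

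\textbf{II. The curve.} For $0<j\le\frac14$ consider the problem
\[
-\ddot w+w=j^2(1-w)^{-3},\qquad w(0)=0,\quad\dot w(T)=0 .
\]
By the maximum principle, the inverse of $-\frac{d^2}{dt^2}+1$ with these boundary conditions preserves positivity and has norm at most $1$ on $C([0,T])$. On $[0,\frac15]$ the right-hand side takes values in $[0,2j^2]$ and has Lipschitz constant at most $8j^2\le\frac12$. The contraction principle gives a solution $w$, continuous in $j$, with $0\le w\le2j^2$. Then $|\ddot w|\le2j^2$, and $|\dot w|\le4j^2$ for $T\ge1$. Put
\[
r=1-w,\qquad\varphi_j(t)=\int_0^t\frac{j}{r^2}\,ds,\qquad y=re^{i\varphi_j}.
\]
A computation in polar coordinates gives
\[
\ddot y=y-\frac y{|y|},\qquad |\ddot y|=w\le2j^2,\qquad j\le|\dot y|\le3j,\qquad jT\le\varphi_j(T)\le2jT .
\]
Since $\dot r(T)=0$, the condition $\dot y(T)=-Du^f(y(T))$ reduces to
\begin{equation}\label{eq:trans}
j=\delta\sin\varphi_j(T).
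\end{equation}
Let $j_0=c_0T^{-1/4}$, where $4(4c_0)^4=\eps_0$. For large $T$ we have $4j_0<\delta$ and $j_0T\ge\pi$. As $j$ runs over $[j_0,4j_0]$, the angle $\varphi_j(T)$ covers $[2j_0T,4j_0T]$, so its sine takes both values $0$ and $1$. Hence \eqref{eq:trans} has a solution $j\in[j_0,4j_0]$, which we fix.

\textbf{III. Optimality.} For $m=\delta_{y(t)}$ we have $p=y-\ddot y$ and $\xi_*=-y$, so \eqref{eq:wells} applies and gives (c). The left-hand side of (a) equals $\frac12|x-y|^2$. That of (b) equals
\[
\tfrac12|x+y|^2-\tfrac12|\ddot y|^2+\langle\ddot y,x+y\rangle\ge-|\ddot y|^2\ge-4j^4 .
\]
With $\EE=4j^4$, the quantities in \eqref{eq:small} are at most $\eps_0$ for large $T$. Thus $\delta_y$ is an equilibrium. Since $F,u^f\ge0$, we obtain $u^T(0,x_0)\ge\frac12j_0^2T=\frac12c_0^2T^{1/2}$.
\end{proof}

\subsection{Minimizers on the boundary}
In the previous example, a player who follows the selection at speed $v$ saves an amount of order $v^4$ per unit time by moving slightly towards the center of the loop. This limits the speed to $T^{-1/4}$. We now place the loop on $\partial\Omega$ and block the shortcut by letting $F$ increase inwards with slope $\sigma\gtrsim v^2$. We shall see that \textbf{(F1)} and \textbf{(F2)} allow this if the loop of the selection is shorter than that of the players by an amount of order $\sigma^2$. The saving is then of order $v^2\sigma^2$, and the speed can reach $T^{-1/6}$.

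Let $d\ge3$, write $x=(\zeta,z)\in\R^{d-1}\times\R$, and define
\begin{equation}\label{eq:capsule}
\psi(z)=\dist(z,[-1,0])^4,\qquad\beta(x)=1-|\zeta|^2-\psi(z),\qquad\Omega=\{\beta>0\}.
\end{equation}
This is a cylinder closed by two caps. It is convex, has $C^3$ boundary, and lies in $B_3$.

\begin{theorem}[The rate $T^{-1/3}$ is attained]\label{thm:boundary}
Let $d\ge 3$ and let $\Omega$ be given by \eqref{eq:capsule}. There exist $F$ satisfying \textbf{\upshape(F1)}, \textbf{\upshape(F2)} and \textbf{\upshape(A3)} with constant $1$, a smooth $u^f$, a point $x_0\in\partial\Omega$ and $c>0$ with the following property. For every large $T$, some mild solution with $m_0=\delta_{x_0}$ satisfies $u^T(0,x_0)\ge cT^{2/3}$.
\end{theorem}

\begin{proof}
\textbf{I. A boundary layer.} For $s\in\R$ put $Z(\sigma,s)=\sigma^2\arctan(s/\sigma)$ if $\sigma>0$, and $Z(0,s)=0$. Direct differentiation gives
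\begin{equation}\label{eq:Z}
|Z|\le2\sigma^2,\qquad|\partial_sZ|\le\sigma,\qquad|\partial_s^2Z|\le1,\qquad\Big|\frac{\partial Z}{\partial(\sigma^2)}\Big|\le2 .
\end{equation}
Let $\Lambda\ge1$ be a Lipschitz constant of $\beta$ on $\overline B_3$. For $x\in\Ob$, $x'\in\partial\Omega$ and $\sigma>0$ we have
\begin{equation}\label{eq:layer}
Z(\sigma,\beta(x))+\frac18|x-x'|^2\ge\frac{\sigma\beta(x)}{8\Lambda^2}.
\end{equation}
Indeed, if $\beta(x)\le\sigma$ then $Z\ge\frac\pi4\sigma\beta(x)$. Otherwise $\Lambda^2|x-x'|^2\ge\beta(x)^2\ge\sigma\beta(x)$.

\textbf{II. The data.} Fix a nonnegative $g\in C_c^\infty(\R^d)$ such that
\[
g(x)=1+\frac{x_1}{|\zeta|}+\frac{z^8}8\qquad\text{near }\{|\zeta|=1,\ |z|\le\tfrac12\}.
\]
Let $u^f=\delta g$, with $\delta\in(0,\eps_0/2]$ so small that $|u^f|,\|D^2u^f\|\le\eps_0$. Write $b=b(m)$, let $b_d$ be its last coordinate, and set
\[
\xi_*(m)=\Pi_{\Ob}(-b),\qquad\sigma(m)=\dist(-b,\Ob)^{1/2},\qquad p(m)=b-7\delta^2b_d^{13}\,\mathbf e_d .
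\]
With $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $\Ob$, define
\[
F(x,m)=W(x-p(m))\,W(x-\xi_*(m))+\chi(x)\,Z(\sigma(m),\beta(x)).
\]
The maps $\xi_*$ and $\sigma^2$ are $1$-Lipschitz, and $p$ is Lipschitz. Hence \textbf{(F1)} and \textbf{(F2)} follow from \eqref{eq:Z}. On $\Ob$ we have $F\ge0$. For each $m$, either $\sigma(m)=0$ or $\beta(\xi_*(m))=0$, so $F(\xi_*(m),m)=0$. Thus \textbf{(A3)} holds with constant $1$.

\textbf{III. The curve.} Let $h(t)=(64+6\delta t)^{-1/6}\in(0,\frac12]$, so that $\dot h=-\delta h^7$ and $\ddot h=7\delta^2h^{13}$. For $v>0$ set
\[
n(t)=e^{ivt}\in\R^{d-1},\qquad y(t)=(n(t),-h(t)).
\]
This curve starts at $x_0=(\mathbf e_1,-\frac12)$ and lies on the cylindrical part of $\partial\Omega$. Denote by $p,\xi,\sigma$ the values of $p,\xi_*,\sigma$ at $\delta_{y(t)}$. Then
\begin{equation}\label{eq:acc}
y-p=(0,-\ddot h),\qquad\ddot y=(-v^2n,-\ddot h).
\end{equation}
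Since $\beta(-y)=-h^4<0$, we have $\xi\in\partial\Omega$ and $|\xi+y|=\sigma^2$. Using the Lipschitz bound on $\beta$, and comparing with the point $(-\sqrt{1-h^4}\,n,h)\in\Ob$, we find
\begin{equation}\label{eq:sigma}
h^4/\Lambda\le\sigma^2\le h^4 .
\end{equation}

The condition $\dot y(T)=-Du^f(y(T))$ holds in the last coordinate because $\dot h=-\delta h^7$. In the other coordinates it reads $v=\delta\sin(vT)$. For any fixed $c_0>0$ and large $T$, the intermediate value theorem gives a solution
\[
v\in[c_0T^{-1/6},\,2c_0T^{-1/6}].
\]
For $T\ge1$ we have $h^2\ge(65\,T)^{-1/3}$ on $[0,T]$, and $\int_0^Th^4\,dt\le3(6\delta)^{-2/3}T^{1/3}$. In view of \eqref{eq:sigma}, we can fix $c_0$, independent of $T$, so small that
\begin{equation}\label{eq:v}
v\le\frac{\eps_0}2,\qquad v^2\le\frac{\sigma}{4\Lambda^2}\ \text{ on }[0,T],\qquad 6v^2\int_0^Th^4\,dt\le\frac{\eps_0}2 .
\end{equation}

\textbf{IV. Optimality.} By \eqref{eq:acc} and \eqref{eq:sigma}, formula \eqref{eq:wells} applies. It gives (c), as well as $f(t,y)=\frac12\ddot h^2$. From \eqref{eq:layer} and \eqref{eq:v} we get
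\begin{equation}\label{eq:block}
Z(\sigma,\beta(x))-\frac{v^2}2\beta(x)\ge-\frac18|x-x'|^2,\qquad x\in\Ob,\ x'\in\partial\Omega .
\end{equation}
We shall also use the identity
\[
2(1\mp\langle n,\zeta\rangle)=|\zeta\mp n|^2+\psi(z)+\beta(x).
\]

Let $x\in\Ob$ with $|x-y|\le\frac14$. Then $\psi(z)\le|z+h|^4\le|x-y|^2$. By \eqref{eq:acc}, and by \eqref{eq:block} with $x'=y$, the left-hand side of (a) equals
\[
\frac12|x-y|^2+Z(\sigma,\beta(x))-\frac{v^2}2\big(|\zeta-n|^2+\psi(z)+\beta(x)\big)\ge\Big(\frac38-v^2\Big)|x-y|^2 .
\]
This proves (a).

Let $x\in\Ob$ with $|x+y|\le\frac14$. The left-hand side of (b) equals
\[
\frac12|x-\xi|^2+Z(\sigma,\beta(x))-\frac{v^2}2\big(|\zeta+n|^2+\psi(z)+\beta(x)\big)-\ddot h\,(z-h)-\frac12\ddot h^2 .
\]
Here $\psi(z)\le8h^4+8|z-h|^4\le8h^4+|x+y|^2$, while $|x+y|^2\le2|x-\xi|^2+2h^4$ by \eqref{eq:sigma}. By \eqref{eq:block} with $x'=\xi$, the expression above is at least
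\[
\Big(\frac38-2v^2\Big)|x-\xi|^2-6v^2h^4-\ddot h .
\]
So (b) holds with $\EE=6v^2h^4+\ddot h$.

Finally, $\int_0^T\ddot h\,dt\le\delta$, $|\dot y|\le v+\delta$, $|\ddot y|\le v^2+\delta$ and $f(t,y)\le\delta$. By \eqref{eq:v}, the quantities in \eqref{eq:small} are at most $\eps_0$. Proposition~\ref{prop:ver} shows that $\delta_y$ is an equilibrium, and
\[
u^T(0,x_0)\ge\tfrac12v^2T\ge\tfrac12c_0^2T^{2/3}.\qedhere
\]
\end{proof}

\begin{remark}
Theorems~\ref{thm:interior} and \ref{thm:boundary} provide one slowly converging mild solution for each large $T$. This shows that the exponents in Theorem~\ref{thm:upper}\,(i)--(iii), which concerns all mild solutions, are optimal. We make no claim about the other equilibria of these two games.
\end{remark}

\section{Failure of convergence for $\ell>1$}\label{sec:fail}

In this section we control all equilibria. We first reduce the game to an ordinary differential equation for the barycenter, as is customary for quadratic costs.

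Let $Q\subset\Omega$ be compact and convex. Let $G:Q\to\R^d$ be Lipschitz, and let $\kappa\in(0,1]$ be such that $\Phi=\mathrm{id}-\kappa G$ maps $Q$ into $Q$. Fix a smooth, eventually constant function $\Theta\ge0$ on $[0,\infty)$ with $\Theta(r)=r/2$ for $r\le(\operatorname{diam}\Omega)^2$. Set
\begin{equation}\label{eq:quad}
\xi_*(m)=\Phi(\Pi_Qb(m)),\qquad F(x,m)=\Theta\big(|x-\xi_*(m)|^2\big),\qquad u^f=0 .
\end{equation}
Then \textbf{(F1)}, \textbf{(F2)} and \textbf{(A2)} hold, and \textbf{(A3)} holds with constant $1+\kappa\Lip G$. Below, $S=\sqrt\kappa\,T$, and primes denote derivatives with respect to $s=\sqrt\kappa\,t$.

\begin{lemma}[Equation for the barycenter]\label{lem:ode}
Let the data be given by \eqref{eq:quad} and let $\spt m_0\subset Q$. For every mild solution, the curve $y(s)=b(m_{s/\sqrt\kappa})$ stays in $Q$ and solves
\[
y''=G(y),\qquad y(0)=b(m_0),\qquad y'(S)=0 .
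\]
Moreover, uniformly in $x\in\Ob$ and in the mild solution,
\begin{equation}\label{eq:cost}
\frac{u^T(0,x)}T=\frac\kappa{2S}\int_0^S\big(|y'|^2+\kappa|y''|^2\big)\,ds+O(1/T).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi(t)=\xi_*(m_t)\in Q$. Consider the strictly convex functional $\frac12\int_0^T(|\dot\gamma|^2+|\gamma-\xi|^2)\,dt$ on curves in $\R^d$ with a given initial point in $Q$. Composition with $\Pi_Q$ does not increase it, so its unique minimizer stays in $Q$. This curve is therefore also the unique minimizer of $J_0$ with that initial point. It is characterized by $\ddot\gamma=\gamma-\xi$ and $\dot\gamma(T)=0$.

These conditions are affine, so they pass to the average $\bar\gamma(t)=b(m_t)\in Q$. Thus $\ddot{\bar\gamma}=\bar\gamma-\Phi(\bar\gamma)=\kappa G(\bar\gamma)$, and $\bar\gamma$ is the optimal curve from $b(m_0)$. Its cost is $\frac12\int_0^T(|\dot{\bar\gamma}|^2+|\ddot{\bar\gamma}|^2)\,dt$. The oscillation bound of Lemma~\ref{lem:comp} gives \eqref{eq:cost}.
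\end{proof}

Next we construct an oscillator whose only rest point cannot be approached. Let $\alpha$ be the continuous function equal to $0$ on $[0,\frac14]$, equal to $\pi$ on $[\frac12,1]$, and affine in between. Put
\[
N(\zeta)=e^{i\alpha(|\zeta|)}\zeta,\qquad\zeta\in\DD .
\]
Then $|N(\zeta)|=|\zeta|$ and $\Lip N\le1+2\pi<8$. Moreover, $\zeta+\lambda N(\zeta)\in\DD$ for $\zeta\in\DD$ and $\lambda\in[0,1]$.

\begin{lemma}[Persistence of oscillations]\label{lem:osc}
For every $\omega_0\in(0,1]$ there is $\eps_1>0$ with the following property. Let $S\ge1$, and let $\omega\in C^2([0,S];[\omega_0,2])$ satisfy $\omega'(S)=0$ and $\int_0^S|\omega''|\le\eps_1$. If $\zeta:[0,S]\to\DD$ solves $\zeta''=-\omega^2N(\zeta)$ and $|\zeta(0)|\ge\frac14$, then
\begin{equation}\label{eq:osc}
\frac{\omega_0}{288}\int_0^S\omega\,ds-C\le\int_0^S|\zeta'|^2\,ds\le\int_0^S\omega^2|\zeta|^2\,ds+C,
\end{equation}
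where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We use the classical adiabatic invariant $I=\omega^{-1}|\zeta'|^2+\omega|\zeta|^2$; see \cite{Arn}. We have $|\omega'|\le\eps_1$, and an integration by parts gives $\int_0^S(\omega')^2\le4\eps_1$. So $k=\omega'/\omega^2$ satisfies $\sup|k|+\int_0^S|k'|\le C\eps_1\omega_0^{-3}$. Along any solution of the \emph{linear} equation $\zeta''=-\omega^2\zeta$,
\[
\big(I+k\langle\zeta,\zeta'\rangle\big)'=k'\langle\zeta,\zeta'\rangle,\qquad 2|\langle\zeta,\zeta'\rangle|\le I .
\]
If $\eps_1$ is small, Gronwall's lemma gives $\max I\le2\min I$ for all such solutions.

We claim that the given solution has $I\ge\omega_0/32$ on $[0,S]$. If this fails at some time, take the solution of the linear equation with the same Cauchy data at that time. Along it $I<\omega_0/16$, so its modulus stays below $\frac14$. It therefore solves the nonlinear equation and coincides with $\zeta$. This contradicts $|\zeta(0)|\ge\frac14$.

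Since $|\zeta|\le1$ and $|\zeta''|\le4$, the derivative $\zeta'$ is bounded by an absolute constant. Multiplying the equation by $\zeta$ and integrating by parts gives the upper bound in \eqref{eq:osc}. Multiplying it by $N(\zeta)$ gives
\[
\int_0^S\omega^2|\zeta|^2=-\int_0^S\langle\zeta'',N(\zeta)\rangle\le C+8\int_0^S|\zeta'|^2 .
\]
Hence $\frac{\omega_0}{32}\int_0^S\omega\le\int_0^S\omega I\le C+9\int_0^S|\zeta'|^2$, which is the lower bound.
\end{proof}

\begin{theorem}[No equilibrium reaches the ergodic value]\label{thm:wrong}
Let $d\ge2$, let $\Omega$ be arbitrary, let $\ell\in(1,2]$ and let $u^f=0$. There exist $F$ satisfying \textbf{\upshape(F1)}, \textbf{\upshape(F2)}, \textbf{\upshape(A2)} and \textbf{\upshape(A3)} with constant $\ell$, and $m_0$ with a smooth density, with the following properties. There is exactly one stationary equilibrium $\bar m$, and for large $T$ every mild solution satisfies
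\[
\min_{\Ob}u^T(0,\cdot)\ge c(\ell-1)T,\qquad\frac1T\int_0^T\|F(\cdot,m_t)-F(\cdot,\bar m)\|_{\infty,\Ob}\,dt\ge c,
\]
where $c>0$ depends only on $\Omega$.
\end{theorem}

\begin{proof}
Assume $Q=\DD\times[-1,1]^{d-2}\subset\Omega$. Use \eqref{eq:quad} with $G(\zeta,z)=(-N(\zeta),z)$ and $\kappa=(\ell-1)/8$. A stationary equilibrium is a Dirac mass at a zero of $G$, so $\bar m=\delta_0$ is the only one. Let $m_0$ be any smooth density supported in $Q$ with barycenter $\frac12\mathbf e_1$.

By Lemma~\ref{lem:ode}, we can apply Lemma~\ref{lem:osc} with $\omega\equiv\omega_0=1$ to the first component $\zeta$ of $y$. The averages of $|\zeta'|^2$ and of $|\zeta|^2$ over $[0,S]$ are then both at least $\frac1{288}-O(1/S)$. The first inequality follows from \eqref{eq:cost}. The second follows from
\[
F(0,m_t)-F(0,\bar m)=\tfrac12|\Phi(y)|^2\ge\tfrac12(1-\kappa)^2|\zeta|^2 .\qedhere
\]
\end{proof}

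The bounds in \textbf{(F1)} and \textbf{(F2)} are uniform in $\ell$ here, so the term $(\ell-1)_+T$ in Theorem~\ref{thm:upper}\,(ii) has the right order. One might still hope that $u^T/T$ converges to some other constant along well chosen equilibria. To rule this out, we let two more coordinates slowly modulate the frequency.

\begin{theorem}[No selection of equilibria converges]\label{thm:nolimit}
Let $d\ge4$, let $\Omega$ be arbitrary, let $\ell>1$ and let $u^f=0$. There exist $F$ satisfying \textbf{\upshape(F1)}, \textbf{\upshape(F2)}, \textbf{\upshape(A2)} and \textbf{\upshape(A3)} with constant $\ell$, a measure $m_0$ with a smooth density, numbers $0<c_-<c_+$ and sequences $T_n^\pm\to\infty$ such that every mild solution satisfies, on $\Ob$,
\[
u^T(0,\cdot)\le c_-T\quad\text{if }T=T_n^-,\qquad u^T(0,\cdot)\ge c_+T\quad\text{if }T=T_n^+ .
\]
\end{theorem}

\begin{proof}
\textbf{I. The data.} Let $\omega_0=10^{-4}$, and let $\eps_1$ be given by Lemma~\ref{lem:osc}. For $0<z\le1/e$ put
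\[
\tau(z)=2\omega_0+\sin^2\big(\log\log(1/z)\big),\qquad g(z)=z^4\tau^{(2)}(z)+2z^3\tau^{(1)}(z),
\]
where $\tau^{(k)}$ is the $k$-th derivative of $\tau$. In this proof $C$ denotes absolute constants. We have
\begin{equation}\label{eq:tau}
|\tau^{(k)}(z)|\le\frac C{z^k\log(1/z)},\qquad k=1,2,3 .
\end{equation}
Hence $|g(z)|\le Cz^2$, and $g$ extends to a Lipschitz function on $[0,1/e]$. Let $z_0\in(0,\frac1{2e}]$ be so small that $|g|\le1$ on $[0,2z_0]$. One more smallness condition on $z_0$, involving only $\eps_1$, appears in Step III. We may assume that $\Omega$ contains
\[
Q=\DD\times[0,2z_0]\times[-1,3]\times[-1,1]^{d-4}.
\]
On $Q$ define
\[
G(\zeta,z,\omega,\tilde x)=\big(-\omega^2N(\zeta),\ 2z^3,\ g(z)+\omega-\Pi_{[0,2]}\omega,\ 0\big).
\]
For $\kappa\le\frac19$ the map $\mathrm{id}-\kappa G$ sends $Q$ into $Q$. For the coordinate $\omega$, this is because $\omega-\kappa(\omega-\Pi_{[0,2]}\omega)\in[-1+\kappa,3-\kappa]$. Fix such a $\kappa>0$ with $1+\kappa\Lip G\le\ell$, and use \eqref{eq:quad}. Let $m_0$ be a smooth density supported in $Q$ with barycenter $(\frac12,z_0,\tau(z_0),0)$.

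Take any mild solution, and let $y=(\zeta,z,\omega,\tilde x)$ be the curve of Lemma~\ref{lem:ode}. Clearly $\tilde x$ is constant. All error terms below are uniform in the mild solution.

\textbf{II. The coordinate $z$.} We have $z\ge0$, $z''=2z^3$, $z(0)=z_0$ and $z'(S)=0$. Hence $z$ is positive and decreasing, and $(z')^2=z^4-z_S^4$, where $z_S=z(S)$. It follows that $(1/z)'\le1$ and
\[
s=\int_{z(s)}^{z_0}\frac{dr}{\sqrt{r^4-z_S^4}}\le\frac1{z(s)}\int_1^\infty\frac{dr}{\sqrt{r^4-1}}\le\frac2{z(s)} .
\]
Therefore
\begin{equation}\label{eq:z}
\frac1{s+1/z_0}\le z(s)\le\min\Big\{z_0,\frac2s\Big\},\qquad\int_0^Sz^2\,ds\le4z_0 .
\end{equation}

\textbf{III. The coordinate $\omega$.} Let $\hat\omega$ solve $\hat\omega''=g(z)$ with $\hat\omega(0)=\tau(z_0)$ and $\hat\omega'(S)=0$. The difference $w=\hat\omega-\tau(z)$ satisfies
\[
w''=z_S^4\,\tau^{(2)}(z),\qquad w(0)=0,\qquad w'(S)=0 .
\]
The function $z^2\log(1/z)$ is increasing on $(0,1/e]$. So \eqref{eq:tau} and \eqref{eq:z} give
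\begin{equation}\label{eq:w}
\sup|w|\le S^2\sup|w''|\le\frac{CS^2z_S^2}{\log(1/z_S)}\longrightarrow0\qquad\text{as }S\to\infty .
\end{equation}
For large $S$ we thus have $\hat\omega\in[\omega_0,2]$, and $\hat\omega$ solves the same boundary value problem as $\omega$. That problem has at most one solution, because $\omega\mapsto\omega-\Pi_{[0,2]}\omega$ is nondecreasing. Hence $\omega=\hat\omega$. By \eqref{eq:z}, $\int_0^S|\omega''|\le Cz_0$, and we require $Cz_0\le\eps_1$. Then Lemma~\ref{lem:osc} applies to $\zeta$.

For fixed $\lambda\in(0,1]$, \eqref{eq:z} shows that $\log\log(1/z(\lambda S))-\log\log S\to0$. With \eqref{eq:w}, this gives $\omega(\lambda S)-\tau(1/S)\to0$. By dominated convergence,
\begin{equation}\label{eq:avg}
\frac1S\int_0^S\omega^k\,ds=\tau(1/S)^k+o(1),\qquad k=1,2 .
\end{equation}

\textbf{IV. Conclusion.} The integrals of $(z')^2$, $(z'')^2$ and $(\omega'')^2$ are bounded independently of $S$ by \eqref{eq:z}. So is that of $(\omega')^2$, as seen in the proof of Lemma~\ref{lem:osc}. Also $\kappa|\zeta''|^2\le4\omega^2$. Combining \eqref{eq:cost}, \eqref{eq:osc} and \eqref{eq:avg}, we obtain
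\[
\frac{\omega_0}{288}\,\tau(1/S)-o(1)\le\frac{2u^T(0,x)}{\kappa T}\le5\,\tau(1/S)^2+o(1).
\]
Choose $T_n^-\to\infty$ so that $\tau(1/S)=2\omega_0$, and $T_n^+\to\infty$ so that $\tau(1/S)=1$. Since $20\omega_0^2<\omega_0/288$, the theorem follows after discarding finitely many $n$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:ver}}

We use a calibration, in the classical manner of the calculus of variations. Fix $\chi\in C_c^\infty(B_{1/2})$ equal to $1$ near $\overline B_{1/4}$, and put, with $y=y(t)$,
\[
\phi(t,x)=\chi(x-y)\langle\dot y,x-y\rangle-\chi(x+y)\langle\dot y,x+y\rangle .
\]
The two terms have disjoint supports. By \eqref{eq:small}, $|\phi|+|\partial_t\phi|+|D\phi|\le C\eps_0$, where $C$ depends only on $d$. Define
\[
R(t,x)=f(t,x)-f(t,y)-\tfrac12|\dot y|^2-\partial_t\phi-\tfrac12|D\phi|^2 .
\]
Where $|x-y|\le\frac14$, we have $D\phi=\dot y$, and $R$ equals the left-hand side of (a). Where $|x+y|\le\frac14$, $R$ equals the left-hand side of (b). Elsewhere (c) gives $R\ge2^{-14}-C\eps_0\ge0$, provided $\eps_0$ is small. In particular $R\ge-\EE$ on $[0,T]\times\Ob$.

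Let $\gamma\in\Gamma$ have finite cost and start at $y(0)$. Since $\phi(0,y(0))=0$, integrating $\frac d{dt}\phi(t,\gamma(t))$ yields
\begin{equation}\label{eq:cal}
J_0[\gamma]-J_0[y]=\int_0^T\Big(\frac12|\dot\gamma-D\phi(t,\gamma)|^2+R(t,\gamma)\Big)dt+\mathcal B,
\end{equation}
where
\[
\mathcal B=\phi(T,\gamma(T))+u^f(\gamma(T))-u^f(y(T)).
\]
Let $w=\gamma-y$ and $M=\min\{\max|w|,\frac14\}$. Let $t_1$ be the first time at which $|w|=M$. On $[0,t_1]$ the integrand in \eqref{eq:cal} is at least
\[
\tfrac12|\dot w|^2+\tfrac18|w|^2\ge\tfrac12|w||\dot w| ,
\]
so this interval contributes at least $M^2/4$.

If $M<\frac14$, the integrand is nonnegative on all of $[0,T]$. Moreover, since $\dot y(T)=-Du^f(y(T))$,
\[
\mathcal B=u^f(\gamma(T))-u^f(y(T))-\langle Du^f(y(T)),w(T)\rangle\ge-\tfrac12\eps_0M^2 .
\]
Hence \eqref{eq:cal} is nonnegative. If $M=\frac14$, then
\[
J_0[\gamma]-J_0[y]\ge\frac1{64}-\int_0^T\EE\,dt-C\eps_0\ge0
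\]
for small $\eps_0$. Thus $y$ minimizes $J_0$ among the curves that start at $y(0)$, and $\delta_y$ is an equilibrium.\qed

\end{document}
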